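\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}_R}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Net}{\mathcal{N}}

\title{Sharp Uniform Error Bounds\\ for Helgason--Fourier Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Helgason--Fourier Features (RHFF) approximate an isotropic kernel on $Q$-dimensional hyperbolic space with $M$ randomly drawn plane waves.
On a ball of radius $R$, the existing guarantee of uniform error $\epsilon$ asks for at least $Q^2Re^{2(Q-1)R}/\epsilon^2$ waves.
We determine the number actually required, up to absolute constants and jointly in $Q$, $R$, $\epsilon$ and the failure probability, under a mild tail condition on the spectrum.
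In fixed dimension it is $\Theta(Re^{(Q-1)R}/\epsilon^2)$, so the exponent is halved and can be reduced no further.
As $R\to\infty$, we also obtain the leading constant, which is the same for every spectrum.
We replace the earlier second-moment assumption by a condition that is necessary and sufficient for the rate $M^{-1/2}$ and that all Mat\'ern kernels satisfy.
Finally, the best deterministic choice of waves needs $\Theta(e^{(Q-1)R})$ of them at fixed accuracy, and for the heat kernel its dependence on $1/\epsilon$ is polylogarithmic.
\end{abstract}

\section{Introduction}
Hyperbolic latent spaces are used to represent hierarchical data, and Gaussian process models on them need kernels that are cheap to evaluate.
Random plane waves provide such kernels~\cite{azangulov,yu}.
Watanabe, Mochihashi, Hino, Ogawa and Haseyama~\cite{source} used these waves, under the name RHFF, to fit a latent variable model to half a million points, and they proved a uniform bound on the kernel error.
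Deeper hierarchies occupy larger balls, so the growth of this error with the radius $R$ governs what the method can represent.

Their bound leaves three questions open.
First, it requires the number of waves to grow faster than $e^{2(Q-1)R}$, the squared volume of the ball, and it comes with no lower bound.
Their own measurements grow more slowly than it predicts.
Second, it assumes that the frequency has a finite second moment.
This excludes the untruncated Mat\'ern kernels with $\nu\le1$, although $\nu=1/2$ obtains the best combined rank in their experiments.
Third, it does not tell whether the exponential cost comes from random sampling or from the plane waves themselves.

We answer the three questions in turn.
First, we prove that the number of waves needed for error $\epsilon$ with probability $1-\delta$ is of order
\begin{equation}\label{eq:main}
\left(\frac{v}{\epsilon^2}+\frac{e^{(Q-1)R}}{\epsilon\,Q\log Q}\right)
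\left(Q(R+\log Q)+\log\frac1\delta\right),
\end{equation}
where $v\le e^{(Q-1)R}$ is an explicit polynomial in $\cosh R$ and $\sinh R$ (Corollary~\ref{cor:main}).
For large $R$, the transition from failure to success is sharp, and we locate it (Proposition~\ref{prop:threshold}).
Second, we characterize the spectra for which the error decays as $M^{-1/2}$ (Propositions~\ref{prop:upper} and~\ref{prop:tail}).
Third, we show that at fixed dimension and accuracy, sampling costs a factor of order $R$, while the factor $e^{(Q-1)R}$ persists under every choice of frequencies, directions and weights (Proposition~\ref{prop:design}).
Table~\ref{tab:rates} lists the resulting rates for the heat kernel.

\begin{table}[t]
\centering
\caption{Number of waves for uniform error $\epsilon$ on a ball of radius $R$, for a fixed heat kernel, fixed $\delta$ and fixed $n=Q-1$.}
\label{tab:rates}
\begin{tabular}{lll}
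\toprule
Choice of waves & Number of waves & Reference\\
\midrule
i.i.d. & $O\big(e^{2nR}(R+\log(1/\epsilon))/\epsilon^2\big)$ & \cite{source}\\
i.i.d. & $\Theta\big(Re^{nR}/\epsilon^2\big)$ & Corollary~\ref{cor:main}\\
i.i.d., $R\to\infty$ & $(1+o(1))\,nRe^{nR}/I_Q(\epsilon)$ & Proposition~\ref{prop:threshold}\\
deterministic & $O\big(e^{nR}\log^{n+3/2}(1/\epsilon)\big)$ & Proposition~\ref{prop:design}(a)\\
arbitrary & $\Omega\big(e^{nR}\log^{n}(1/\epsilon)\big)$ & Proposition~\ref{prop:design}(b)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Hyperbolic random features.}
Yu and De Sa~\cite{yu} introduced random hyperbolic plane waves as HyLa features.
Azangulov et al.~\cite{azangulov} defined the corresponding estimator on non-compact symmetric spaces and showed in their Theorem~8 that its pointwise variance is bounded on compact sets but not globally.
The closest result to ours, and the strongest uniform bound we know of, is Proposition~2 of~\cite{source}.
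We keep its estimator and, as it does, cover pairs of points by a product net.
Its proof applies Hoeffding's inequality and so pays for the squared height of a wave.
We use the fact that a wave is large only for a small set of directions.

\paragraph{Euclidean random features.}
The uniform bound of Rahimi and Recht~\cite{rahimi} was refined in~\cite{sutherland} and brought to the optimal rate in~\cite{sriperumbudur}.
Marcus~\cite{marcus} characterized weak convergence of the empirical characteristic function through the limiting Gaussian process, and Proposition~\ref{prop:tail} follows that idea.
Euclidean waves have constant amplitude, so the second term of~\eqref{eq:main} does not arise there.

\paragraph{Density estimation.}
On the diagonal, RHFF is a kernel density estimator on the sphere with bandwidth about $e^{-R}$.
In fixed dimension, the rate in~\eqref{eq:main} is the one suggested by the sup-norm theory of such estimators~\cite{gine}.
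Our threshold is a law of Erd\H{o}s--R\'enyi type, like those of Deheuvels and Mason~\cite{deheuvels} and Varron~\cite{varron}, and it uses the Poissonization method of that literature.
Here we must also control all off-diagonal pairs for arbitrary spectra and, in~\eqref{eq:main}, the dependence on the dimension.
For the latter, we use the second-moment method for mixtures from minimax testing~\cite{ingster}.

\paragraph{Quadrature features.}
Deterministic frequencies give fast convergence for smooth Euclidean kernels~\cite{dao,mutny}.
We carry this idea over with a rule localized at angular scale $e^{-R}$.
The accompanying lower bound is a stable form of the classical dimension count for cubature rules and spherical designs~\cite{delsarte}.

\section{Background}
Throughout, $Q\ge2$ and $n=Q-1$.
The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate further dependence.

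\subsection{Hyperbolic Space}
Write a point of the Lorentz model $\mathcal L^Q$ as $x=(\cosh r,\omega_x\sinh r)$, where $r=d(o,x)$ is the distance from the origin and $\omega_x\in\mathbb S^n$.
Let $\X$ be the closed ball of radius $R$ about $o$, and let $\partial\X$ be its bounding sphere.
Let $\mu$ be the uniform probability measure on $\mathbb S^n$, and let $t$ denote one coordinate of a point with law $\mu$.
For $\xi\in\mathbb S^n$, the Busemann function and the Poisson kernel are
\[
B_x(\xi)=-\log(\cosh r-\omega_x\!\cdot\xi\,\sinh r),\qquad P_x=e^{nB_x}.
\]
Put $A_{xy}=\sqrt{P_xP_y}$.
We use the following classical facts~\cite{helgason}.
\begin{itemize}
\item[(F1)] $B_o=0$ and $|B_x-B_y|\le d(x,y)$.
\item[(F2)] $\E(\cosh r-t\sinh r)^{-s}$ is unchanged when $s$ is replaced by $n-s$. In particular, $\int P_x\,d\mu=1$.
\item[(F3)] $\int A_{xy}\,d\mu=\phi_0(d(x,y))\le1$, where $\phi_0(r)\le C_Q(1+r)e^{-nr/2}$.
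\item[(F4)] $P_x(\xi)$ is harmonic in $x$, and $P_x\mu$ converges weakly to the point mass at $\omega_x$ as $r\to\infty$ along a ray.
\end{itemize}

\subsection{Random Helgason--Fourier Features}
A \emph{spectrum} is a probability law $p$ on $[0,\infty)$.
Let $\lambda\sim p$ and $\xi\sim\mu$ be independent.
The features $\sqrt{P_x}\,(\cos\lambda B_x,\sin\lambda B_x)$ at two points have inner product
\[
g_{xy}(\lambda,\xi)=A_{xy}(\xi)\cos\big(\lambda(B_x(\xi)-B_y(\xi))\big),
\]
and $k(x,y)=\E g_{xy}$ is an isotropic kernel with $k(x,x)=1$~\cite{azangulov,source}.
Given i.i.d.\ copies $(\lambda_j,\xi_j)_{j\le M}$, write $\Eh$ for the sample mean.
The RHFF estimator and its uniform error are
\[
\hat k(x,y)=\Eh g_{xy},\qquad \Err=\sup_{x,y\in\X}|\hat k(x,y)-k(x,y)|.
\]
By continuity, all such suprema may be taken over countable sets.
Let $M^\star(\epsilon,\delta)$ be the least $M$ with $\Pr(\Err>\epsilon)\le\delta$.
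When $\sigma_\lambda^2=\E\lambda^2<\infty$, Proposition~2 of~\cite{source} guarantees this inequality once $M$ exceeds
\begin{equation}\label{eq:old}
M_0=\frac{8(Q+1)e^{2nR}}{\epsilon^2}\Big(2nR+\log\frac{C'}{\delta}\Big),
\end{equation}
where $C'=16(n^2/4+\sigma_\lambda^2)/\epsilon^2+2Q^2(R+\frac14)^2\coth^{2Q}(\frac14)$.

\section{Sharp Uniform Bounds on the RHFF Error}
\subsection{Matching Upper and Lower Bounds}
The geometry enters through
\[
b=e^{nR},\qquad v=\E(\cosh R+t\sinh R)^n,\qquad a=\frac{b}{Q\log Q},\qquad H=Q(R+\log Q).
\]
For $x\in\partial\X$, the number $b$ is the maximum of $P_x$ and $v$ is its second moment.
We have $\cosh^nR\le v\le b$, with $v=\cosh R$ when $Q=2$.
The spectrum enters through
\[
\Lambda=\left(\int_0^\infty\sqrt{\Pr(\lambda>e^{s^2})}\,ds\right)^2.
\]

\begin{prop}\label{prop:upper}
Let $R\ge1$, $M\ge1$ and $u>0$. With probability at least $1-e^{-u}$,
\[
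\Err\le C\left(\sqrt{\frac{v\,(H+Q\Lambda+u)}{M}}+\frac{a\,(H+u)}{M}\right).
\]
For $0<R<1$, the same bound holds with $b$ in place of $a$.
\end{prop}
\begin{proof}
We clip the waves, treat the clipped part by bracketing, and dominate the overshoot by a function that does not involve $\lambda$. See \S\ref{app:upper}.
\end{proof}

\begin{prop}\label{prop:lower}
Let $R\ge1$ and $\epsilon,\delta\in(0,1/10]$, and let the spectrum be arbitrary. If $\Pr(\Err>\epsilon)\le\delta$, then
\[
M\ge c\Big(\frac v{\epsilon^2}+\frac a\epsilon\Big)\Big(H+\log\frac1\delta\Big).
\]
\end{prop}
\begin{proof}
For smaller $M$, directions can be planted near a random point so as to spoil the estimate without greatly changing the law of the sample. See \S\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $R\ge1$, $\epsilon,\delta\in(0,1/10]$ and $\Lambda\le K(R+\log Q)$. Then $M^\star(\epsilon,\delta)$ lies between $c$ and $C(1+K)$ times the quantity~\eqref{eq:main}.
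\end{corollary}

\paragraph{Discussion.}
In \S\ref{app:spectra} we show that $\Lambda\le C\log(e+\sigma_\lambda)$.
Since $a,v\le b$ and $\log C'\ge c(Q+\log(e+\sigma_\lambda))$ for $\epsilon\le1$, Proposition~\ref{prop:upper} requires at most $Ce^{-(Q-1)R}M_0$ waves wherever~\eqref{eq:old} applies.
We also show there that the heat, HyLa and Mat\'ern spectra (any $\nu>0$) satisfy the hypothesis of Corollary~\ref{cor:main}, with $K$ depending only on their hyperparameters.

Both terms of~\eqref{eq:main} matter.
In fixed dimension, $v$ is comparable to $b$, and $M^\star=\Theta(Re^{nR}/\epsilon^2)$ at fixed $\delta$.
In high dimension, $v/b$ is exponentially small (Lemma~\ref{lem:moments}).
Hence, for fixed $R,\epsilon,\delta,K$ and $Q\to\infty$, we get $M^\star=\Theta(e^{nR}/\epsilon)$, with no polynomial factor in $Q$.

\subsection{Necessity of the Spectral Condition}
Proposition~\ref{prop:upper} gives the Monte Carlo rate whenever $\Lambda$ is finite. No weaker condition does.

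\begin{prop}\label{prop:tail}
Fix $Q$, $R\ge1$ and a spectrum with $\Lambda=\infty$. Then $\sqrt M\,\Err\to\infty$ in probability as $M\to\infty$.
\end{prop}
\begin{proof}
See \S\ref{app:tail}.
\end{proof}

\subsection{The Threshold on Large Balls}
Let $W=((1+t)/2)^n$, and define
\[
\Phi(\theta)=\sum_{j\ge2}\frac{\theta^j}{j!}\,\E W^{j-1},\qquad
I_Q(\epsilon)=\sup_{\theta\ge0}\{\theta\epsilon-\Phi(\theta)\}.
\]
Since $(1+t)/2$ has the $\mathrm{Beta}(n/2,n/2)$ law, the coefficients are
$\E W^{j-1}=\frac{\Gamma(n)\Gamma(nj-n/2)}{\Gamma(n/2)\Gamma(nj)}$.
The function $I_Q$ is a continuous increasing bijection of $[0,\infty)$.

\begin{prop}\label{prop:threshold}
Fix $Q$ and any spectrum. If $R\to\infty$ and $M/(nRe^{nR})\to\gamma\in(0,\infty)$, then $\Err\to I_Q^{-1}(1/\gamma)$ in probability. Consequently, for fixed $\epsilon,\delta\in(0,1/10]$,
\[
M^\star(\epsilon,\delta)=(1+o(1))\,\frac{(Q-1)R\,e^{(Q-1)R}}{I_Q(\epsilon)}.
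\]
\end{prop}
\begin{proof}
Distant pairs are negligible, and nearby pairs are no worse than the diagonal. See \S\ref{app:threshold}.
\end{proof}

\paragraph{Discussion.}
To first order, the choice of kernel has no effect on the error on large balls.
As $\epsilon\to0$, we have $I_Q(\epsilon)\sim\epsilon^2/(2\E W)$.
In the hyperbolic plane $\E W=1/2$, so for small $\epsilon$ the threshold is $Re^R/\epsilon^2$ with leading constant one.

\section{Deterministic Helgason--Fourier Features}
We now allow the frequencies, directions and weights to be chosen freely.
Call $(w_j,\lambda_j,\xi_j)_{j\le M}$, with real weights $w_j$, an \emph{$\epsilon$-rule} if
\[
\sup_{x,y\in\X}\Big|\sum_{j=1}^Mw_j\,g_{xy}(\lambda_j,\xi_j)-k(x,y)\Big|\le\epsilon.
\]
If the weights are nonnegative, scaling the $j$-th feature by $\sqrt{w_j}$ gives a feature map of dimension $2M$.

\begin{prop}\label{prop:design}
Let $R\ge1$, $\epsilon\in(0,1/10]$ and $\ell=\log(1/\epsilon)$, and let the spectrum be arbitrary.
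\begin{itemize}
\item[(a)] If $L\ge1$ and $\Pr(\lambda>L)\le\epsilon/8$, there is an $\epsilon$-rule with nonnegative weights and $M\le C_Q\,e^{nR}(L+\ell)^nL\ell$.
\item[(b)] Every $\epsilon$-rule has $M\ge c_Q\,e^{nR}\ell^{\,n}$.
\end{itemize}
\end{prop}
\begin{proof}
See \S\ref{app:design}.
\end{proof}

\paragraph{Discussion.}
For a fixed kernel and accuracy, the smallest rule has $\Theta(e^{nR})$ waves, a factor of order $R$ fewer than i.i.d.\ sampling needs.
For the heat and HyLa spectra, we may take $L=O(\sqrt\ell)$, and the two bounds then differ by $O(\ell^{3/2})$.

\section{Conclusion}
We determined the sample complexity of RHFF up to absolute constants, its leading constant on large balls, and the class of spectra for which it converges at the Monte Carlo rate.
In fixed dimension, the number of waves must be proportional to the volume of the ball times its logarithm.
A deterministic choice removes the logarithm but not the volume.

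\paragraph{Limitations.}
The absolute constants are not optimized, and Proposition~\ref{prop:threshold} comes with no rate of convergence.
The dependence on $\epsilon$ in Proposition~\ref{prop:design} is not determined exactly.
The lower bounds concern weighted sums of plane-wave products on a full ball.
They do not apply to other feature maps or to data that fill only a small part of the ball.

\begin{thebibliography}{99}\small
\bibitem{azangulov} I.~Azangulov, A.~Smolensky, A.~Terenin, V.~Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces. \emph{JMLR} 25(281), 2024.
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{dao} T.~Dao, C.~De Sa, C.~R\'e. Gaussian quadrature for kernel features. \emph{NeurIPS}, 2017.
\bibitem{deheuvels} P.~Deheuvels, D.~M.~Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. \emph{Ann.\ Probab.} 20, 1992.
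\bibitem{delsarte} P.~Delsarte, J.-M.~Goethals, J.~J.~Seidel. Spherical codes and designs. \emph{Geom.\ Dedicata} 6, 1977.
\bibitem{dz} A.~Dembo, O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{gine} E.~Gin\'e, A.~Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 38, 2002.
\bibitem{helgason} S.~Helgason. \emph{Groups and Geometric Analysis}. AMS, 2000.
\bibitem{ingster} Yu.~I.~Ingster, I.~A.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{lt} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{marcus} M.~B.~Marcus. Weak convergence of the empirical characteristic function. \emph{Ann.\ Probab.} 9, 1981.
\bibitem{mutny} M.~Mutn\'y, A.~Krause. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. \emph{NeurIPS}, 2018.
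\bibitem{rahimi} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{sriperumbudur} B.~K.~Sriperumbudur, Z.~Szab\'o. Optimal rates for random Fourier features. \emph{NeurIPS}, 2015.
\bibitem{sutherland} D.~J.~Sutherland, J.~Schneider. On the error of random Fourier features. \emph{UAI}, 2015.
\bibitem{vw} A.~W.~van der Vaart, J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{varron} D.~Varron. A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.
\bibitem{source} K.~Watanabe, D.~Mochihashi, H.~Hino, T.~Ogawa, M.~Haseyama. Helgason--Fourier random features for scalable hyperbolic latent variables. arXiv:2611.16461, 2026.
\bibitem{yu} T.~Yu, C.~De Sa. Random Laplacian features for learning with hyperbolic space. \emph{ICLR}, 2023.
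\end{thebibliography}

\appendix

\section{Auxiliary Estimates}
A spherical cap of angular radius $\alpha\le\pi/2$ satisfies the standard bounds
\begin{equation}\label{eq:cap}
(\alpha/\pi)^n\le\mu(\text{cap})\le\sin^n\alpha.
\end{equation}
If $x\in\partial\X$ and $\xi$ makes angle $\alpha$ with $\omega_x$, then
\begin{equation}\label{eq:profile}
P_x(\xi)=b\,\big(1+e^R\sinh R\,(1-\cos\alpha)\big)^{-n}.
\end{equation}

\subsection{Moments of the Amplitude}
Let $W_R=e^{-nR}(\cosh R+t\sinh R)^n\in(0,1]$.
Then $v=b\,\E W_R$, and $W_R\to W$ as $R\to\infty$.

\begin{lemma}\label{lem:moments}
For $x,y\in\X$ and integers $j\ge1$,
\begin{equation}\label{eq:moment}
\E A_{xy}^j\le b^{j-1}\,\E W_R^{j-1},
\end{equation}
with equality if $x=y\in\partial\X$. If $R\ge1$, then $v\le Ce^{-cQ}b$ and
\begin{equation}\label{eq:bernstein}
\E A_{xy}^{j+2}\le j!\,v\,(Ca)^j\qquad(j\ge0).
\end{equation}
\end{lemma}
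\begin{proof}
By (F2), $\E P_x^j=\E(\cosh r+t\sinh r)^{n(j-1)}$ with $r=d(o,x)$.
The odd moments of $t$ vanish, so the binomial expansion shows that this is nondecreasing in $r$.
Since $A_{xy}^j\le(P_x^j+P_y^j)/2$, we obtain~\eqref{eq:moment}.

For $R\ge1$, write $W_R=(1-z(1-t))^n$ with $z=e^{-R}\sinh R\in[0.4,0.5]$.
Splitting at $t=1/2$ and using~\eqref{eq:cap} gives $\E W_R\le e^{-n/5}+(3/4)^{n/2}$.
Jensen's inequality gives $\E W_R\ge2^{-n}$.

Next, split at $t=1-n^{-1/2}$.
Below this value, $W_R\le e^{-0.4\sqrt n}$.
By~\eqref{eq:cap}, the value is exceeded with probability at most $(2n^{-1/2})^{n/2}$.
Thus, for $\theta=(Q\log Q)/8$,
\[
\frac{\E[W_Re^{\theta W_R}]}{\E W_R}\le\exp\big(\theta e^{-0.4\sqrt n}\big)+Q^{Q/8}\,2^n(2n^{-1/2})^{n/2}\le C,
\]
because the two terms tend to $1$ and $0$ as $Q\to\infty$.
Hence $\E W_R^{j+1}\le C\,j!\,\theta^{-j}\,\E W_R$, and~\eqref{eq:moment} yields~\eqref{eq:bernstein} for $j\ge1$.
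The case $j=0$ is contained in~\eqref{eq:moment}.
\end{proof}
For any $R>0$, inequality~\eqref{eq:bernstein} holds with $b$ in place of $a$, since $A_{xy}\le b$.

\subsection{Construction of Nets and Brackets}
For $0<\eta\le1/n$, let $\Net_\eta$ be a maximal $\eta$-separated subset of $\X$, and put
\[
\tau_\eta(\lambda)=2n\eta+2\min(1,\lambda\eta)\le4.
\]

\begin{lemma}\label{lem:net}
Any ball of radius $D$ contains at most $e^{nD}(4/\eta)^Q$ points of $\Net_\eta$.
For all $x,y\in\X$, there are $x',y'\in\Net_\eta$ such that $P_x\le eP_{x'}$, $P_y\le eP_{y'}$ and
\begin{equation}\label{eq:bracket}
g_{x'y'}-\tau_\eta A_{x'y'}\le g_{xy}\le g_{x'y'}+\tau_\eta A_{x'y'}.
\end{equation}
\end{lemma}
\begin{proof}
The volume of a ball of radius $s$ is proportional to $V(s)=\int_0^s\sinh^nr\,dr$, and $s^Q/Q\le V(s)\le e^{ns}/(n2^n)$.
The number of net points is at most $V(D+\eta/2)/V(\eta/2)\le2e^{nD}(2/\eta)^Q$.

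Choose $x',y'$ within distance $\eta$ of $x,y$.
By (F1), the ratios $P_x/P_{x'}$, $P_y/P_{y'}$ and $A_{xy}/A_{x'y'}$ lie in $[e^{-n\eta},e^{n\eta}]$, and the two cosines differ by at most $\min(2,2\lambda\eta)$.
Since $e^{n\eta}-1\le2n\eta$, inequality~\eqref{eq:bracket} follows.
\end{proof}

\subsection{The Standard Spectra}\label{app:spectra}
Suppose that $\Pr(\lambda>z\lambda_0)\le z^{-\nu}$ for all $z\ge1$, where $\lambda_0\ge1$.
Splitting the integral that defines $\Lambda$ at $s=\sqrt{\log\lambda_0}$ gives
\begin{equation}\label{eq:Lambda}
\sqrt\Lambda\le\sqrt{\log\lambda_0}+\sqrt{\pi/(2\nu)}.
\end{equation}
Markov's inequality therefore gives $\Lambda\le C\log(e+\sigma_\lambda)$.
This covers the half-normal spectrum of HyLa.

The Mat\'ern and heat densities are proportional to
\[
(\lambda^2+n^2/4+2\nu/\kappa^2)^{-\nu-Q/2}\,\Pi(\lambda)
\quad\text{and}\quad e^{-\kappa^2\lambda^2/2}\,\Pi(\lambda),
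\]
respectively~\cite{azangulov}.
The Plancherel weight $\Pi$ is a product of $\lfloor n/2\rfloor$ factors of the form $\lambda^2+j^2$, multiplied by $\lambda\tanh\pi\lambda$ when $n$ is odd.
Hence $\lambda\Pi'/\Pi\le n+2\pi\lambda/\sinh(2\pi\lambda)$.
In the Mat\'ern case, it follows that
\[
\frac{\lambda p'(\lambda)}{p(\lambda)}\le-1-2\nu+\frac{(2\nu+Q)(n^2/4+2\nu/\kappa^2)}{\lambda^2}+\frac{2\pi\lambda}{\sinh2\pi\lambda}\le-1-\nu
\]
for $\lambda\ge\lambda_0=C_{\nu,\kappa}Q^{3/2}$.
In the heat case, $\lambda p'/p\le Q-\kappa^2\lambda^2$, so the same conclusion holds with $\nu=1$.
Thus $p(z\lambda)\le z^{-1-\nu}p(\lambda)$ for $z\ge1$ and $\lambda\ge\lambda_0$.
Integrating gives the tail bound assumed in~\eqref{eq:Lambda}, so $\Lambda\le C_{\nu,\kappa}\log Q$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Assume that $\Lambda<\infty$. Set
\[
U=H+Q\Lambda+u,\qquad T=\sqrt{vM/U},\qquad \bar g_{xy}=\max(-T,\min(g_{xy},T)).
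\]
If $R<1$, read $b$ for $a$ throughout.

\subsection{Bounding the Clipped Waves}
We use two standard inequalities.
Let $\mathcal F$ be a countable class with $\|f\|_\infty\le T$ and $\E f^2<\sigma^2$, and let $Z=\sup_{f\in\mathcal F}|\Eh f-\E f|$.
Let $N_{[\,]}(z)$ be the least number of brackets of $L^2$-width less than $z$ that cover $\mathcal F$, and put $J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(z)}\,dz$. Then
\begin{equation}\label{eq:tools}
\E Z\le C\Big(\frac J{\sqrt M}+\frac{TJ^2}{\sigma^2M}\Big),\qquad
Z\le C\Big(\E Z+\sigma\sqrt{\frac uM}+\frac{Tu}M\Big),
\end{equation}
the second with probability at least $1-e^{-u}$.
These follow from the bracketing maximal inequality~\cite[Lemma~3.4.2]{vw} and Bousquet's inequality~\cite[Theorem~12.5]{blm}.

Take $\mathcal F=\{\bar g_{xy}\}$ and $\sigma=2\sqrt v$, which is permitted by Lemma~\ref{lem:moments}.
For $s\ge0$, let $\eta=e^{-s^2}/n$. Splitting at $\lambda=e^{s^2/2}$ gives
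\[
\|\tau_\eta\|_2\le h(s):=4e^{-s^2/2}+2\sqrt{\Pr(\lambda>e^{s^2/2})},\qquad \int_0^\infty h(s)\,ds\le C(1+\sqrt\Lambda).
\]
Since $\lambda$ and $\xi$ are independent, the brackets~\eqref{eq:bracket} have $L^2$-width at most $2\sqrt v\,h(s)$.
Clipping preserves their order and does not widen them.
The logarithm of their number is at most $CH+2Qs^2$.

The function $h$ decreases to zero.
With $s(z)=\inf\{s\ge0:2\sqrt v\,h(s)<z\}$, we therefore have
\[
\sqrt{1+\log N_{[\,]}(z)}\le C\sqrt H+\sqrt{2Q}\,s(z),\qquad \int_0^\infty s(z)\,dz=2\sqrt v\int_0^\infty h(s)\,ds.
\]
Hence $J\le C\sqrt{vU}$.
Since $TU/M=\sqrt{vU/M}$, the inequalities~\eqref{eq:tools} give, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:clipped}
\sup_{x,y}|\Eh\bar g_{xy}-\E\bar g_{xy}|\le C\sqrt{vU/M}.
\end{equation}

\subsection{Bounding the Overshoot}
For $x'\in\Net_{1/n}$, let $f_{x'}=(eP_{x'}-T)_+$.
Since $|g_{xy}|\le\max(P_x,P_y)$, Lemma~\ref{lem:net} gives $|g_{xy}-\bar g_{xy}|\le f_{x'}+f_{y'}$ for suitable net points $x',y'$.
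Lemma~\ref{lem:moments} gives
\[
\E f_{x'}\le e^2v/T=e^2\sqrt{vU/M},\qquad \E f_{x'}^{j+2}\le e^2\,j!\,v\,(Ca)^j\quad(j\ge0).
\]
The second bound is the moment condition in Bernstein's inequality~\cite[Theorem~2.10]{blm}.
Apply that inequality with a union bound over the at most $e^{CH}$ net points.
With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:overshoot}
\max_{x'}\big(\Eh f_{x'}+\E f_{x'}\big)\le C\Big(\sqrt{vU/M}+a(H+u)/M\Big).
\end{equation}

\subsection{Combining the Two Bounds}
The error $\Err$ is at most the left side of~\eqref{eq:clipped} plus twice the left side of~\eqref{eq:overshoot}.
Running the argument with $u+1$ in place of $u$ makes the total failure probability at most $e^{-u}$.
Since $H\ge1$, this changes only the constant. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Put $u=\log(1/\delta)\ge\log10$ and $S_x=\sum_jP_x(\xi_j)=M\hat k(x,x)$.
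Call a list of $M$ directions \emph{good} if $|S_x-M|\le\epsilon M$ for all $x\in\partial\X$.
By hypothesis, a list with law $\mu^{\otimes M}$ is good with probability at least $1-\delta$.

We draw $x$ uniformly from $\partial\X$, independently of the list, and modify the list in a way that depends on $x$.
Let $\Delta$ be the resulting change in $S_x$, and let $F$ be the density of the modified list with respect to $\mu^{\otimes M}$.
If both lists are good, then $\Delta\le2\epsilon M$.
By the Cauchy--Schwarz inequality, $\Pr(\Delta>2\epsilon M)\le\delta+\sqrt\delta\,\|F\|_2$. Consequently,
\begin{equation}\label{eq:plant}
\Pr(\Delta>2\epsilon M)\ge\tfrac12\quad\Longrightarrow\quad\|F\|_2^2\ge0.16\,e^u\ge1.6.
\end{equation}
We apply this to three modifications.

\subsection{Planting One Direction}
Replace $\xi_1$ by $\omega_x$, so that $F=1$.
With probability $1/2$ we have $\omega_x\cdot\xi_1\le0$, and then $P_x(\xi_1)\le1$ and $\Delta\ge b-1$.
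By~\eqref{eq:plant}, $b-1\le2\epsilon M$. Since $b\ge e$,
\begin{equation}\label{eq:one}
\epsilon M\ge b/4.
\end{equation}

\subsection{Planting a Cluster}
Let $m=\lceil13\epsilon M/b\rceil$. Then $m\le M$, and $m\le17\epsilon M/b$ by~\eqref{eq:one}.
Let $K_x$ be the cap centered at $\omega_x$ with measure $q=(2\pi\sqrt n)^{-n}/b$.
By~\eqref{eq:cap}, its angular radius is at most $e^{-R}/(2\sqrt n)$.
By~\eqref{eq:profile}, $P_x\ge b(1+1/(16n))^{-n}\ge0.9\,b$ on $K_x$.

Choose a uniformly random set $I$ of $m$ indices, and redraw those directions independently and uniformly from $K_x$.
By Markov's inequality, the removed terms sum to at most $2m$ with probability at least $1/2$.
In that case,
\[
\Delta\ge m(0.9\,b-2)\ge0.16\,mb>2\epsilon M.
\]

If $(y,I')$ is an independent copy of $(x,I)$, then
\[
\|F\|_2^2=\E\,Y^{|I\cap I'|},\qquad Y=\mu(K_x\cap K_y)/q^2.
\]
We have $\E Y=1$ and $Y\le1/q$, so $\E Y^j\le q^{1-j}$ for $j\ge1$.
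Also, $\Pr(|I\cap I'|=j)\le\binom mj(m/M)^j$.
Since $m/(Mq)\le1.7\,(2\pi\sqrt n)^n$, it follows that
\[
\|F\|_2^2\le1+q\Big(1+\frac m{Mq}\Big)^m\le1+q\,e^{CmQ\log Q}.
\]
Now use~\eqref{eq:plant}, together with $0.16\,e^u-1\ge e^{u-3}$, $u+\log(1/q)\ge5$ and $\log(1/q)\ge H/4$. We obtain
\[
CmQ\log Q\ge u+\log(1/q)-3\ge c(H+u).
\]
The upper bound on $m$ then gives
\begin{equation}\label{eq:cluster}
M\ge c\,a(H+u)/\epsilon.
\end{equation}

\subsection{Overlap of Two Poisson Kernels}
\begin{lemma}\label{lem:overlap}
Let $R\ge1$, let $x,y$ be independent and uniform on $\partial\X$, and let $O=v^{-1}\int P_xP_y\,d\mu\in[0,1]$.
There is an absolute constant $c_1>0$ such that $\E e^{c_1HO}\le1.1$.
\end{lemma}
\begin{proof}
We have $\E O=1/v$ and $v\ge\cosh^nR\ge e^{QR/5}$. By convexity,
\begin{equation}\label{eq:overlapR}
\E e^{QRO/5}\le\E v^O\le1+(v-1)\E O\le2.
\end{equation}

To gain the term $Q\log Q$, fix $x,y$, and let $\alpha\in(0,\pi)$ be the angle between $\omega_x$ and $\omega_y$.
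Let $\mathcal H=\{\xi:\xi\cdot\omega_y\ge\xi\cdot\omega_x\}$, and let $\pi_x$ be the probability measure $P_x^2\mu/v$.
Reflection in the boundary of $\mathcal H$ and the Cauchy--Schwarz inequality give $O\le2\sqrt{\pi_x(\mathcal H)}$.

Write $t=\xi\cdot\omega_x$ and $\xi\cdot\omega_y=t\cos\alpha+\zeta\sqrt{1-t^2}\sin\alpha$.
Under $\pi_x$, the variable $\zeta$ is a coordinate of a uniform point of $\mathbb S^{n-1}$, so its second moment is $1/n$.
If $t\le0.4<\tanh(R/2)$, then $P_x\le1$, so $\pi_x(t\le0.4)\le1/v$.
If $t>0.4$ and $\xi\in\mathcal H$, then $\zeta\ge t\tan(\alpha/2)\ge\alpha/5$.
Chebyshev's inequality yields
\[
O\le2\sqrt{1/v+25/(n\alpha^2)}.
\]
Thus $O\le CQ^{-1/4}$ when $\alpha\ge n^{-1/4}$.
By~\eqref{eq:cap}, smaller angles have probability at most $n^{-n/4}$.
For $\theta=(Q\log Q)/8$, the inequality $e^z\le1+ze^z$ now gives
\[
\E e^{\theta O}\le1+\theta\exp\big(CQ^{3/4}\log Q-Q/5\big)+Q^{Q/8}n^{-n/4}\le C.
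\]
Combining this with~\eqref{eq:overlapR} by the Cauchy--Schwarz inequality gives $\E e^{HO/16}\le C$.
By Jensen's inequality, $\E e^{c_1HO}\le C^{16c_1}\le1.1$ for sufficiently small $c_1$.
\end{proof}

\subsection{Planting a Diffuse Perturbation}
It remains to prove $M\ge cv(H+u)/\epsilon^2$.
Let $\theta=300\epsilon/v$.
If $\theta>1$, this follows from~\eqref{eq:cluster} and $a\ge1$.
Otherwise, redraw each direction from $P_x\mu$, independently with probability $\theta$.
Since $v\ge\cosh1>3/2$ and $\int P_x^3\,d\mu\le bv$, we have, conditionally on $x$,
\[
\E\Delta=M\theta(v-1)\ge100\,\epsilon M,\qquad
\operatorname{Var}\Delta\le M\theta(bv+v)\le600\,\epsilon Mb\le2400(\epsilon M)^2.
\]
The last step uses~\eqref{eq:one}.
Chebyshev's inequality gives $\Pr(\Delta>2\epsilon M)\ge1/2$.

Here $F=\E_x\prod_j\big(1+\theta(P_x(\xi_j)-1)\big)$.
With $s=M\theta^2v$, Lemma~\ref{lem:overlap} gives
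\[
\|F\|_2^2=\E\big(1+\theta^2(vO-1)\big)^M\le\E e^{sO}\le1.1\,e^{(s-c_1H)_+}.
\]
By~\eqref{eq:plant}, $(s-c_1H)_+\ge u-2\ge u/10$.
Thus $300^2M\epsilon^2/v=s\ge c_1H+u/10$.
Together with~\eqref{eq:cluster}, this proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}
For $r\in[1/2,1]$, let $x_r$ be the point at distance $r$ along a fixed ray from $o$. Then
\[
f_r:=g_{x_ro}=e^{n\beta_r/2}\cos(\lambda\beta_r),\qquad\beta_r(t)=-\log(\cosh r-t\sinh r).
\]
Put $\sigma(h)=\|\min(1,\lambda h)\|_2$. We first show that, for $h=|r-r'|$,
\begin{equation}\label{eq:increments}
\sigma(h)\le C_Q\big(\|f_r-f_{r'}\|_2+h\big).
\end{equation}

On $|t|\le1/2$, both $\partial_t\beta_r$ and $\partial_r\partial_t\beta_r=(\cosh r-t\sinh r)^{-2}$ lie between positive absolute constants.
The phases $\lambda(\beta_r\pm\beta_{r'})/2$ are therefore monotone in $t$, with slopes comparable to $\lambda$ and $\lambda h$, respectively.
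A phase with slope comparable to $z$ passes near $O(1+z)$ multiples of $\pi$ on this interval.
Hence, for small $c$, its sine has modulus below $c\min(1,z)$ on a set of length at most $1/4$.
For $\lambda\ge1$, the product formula for a difference of cosines then gives
\[
|\cos\lambda\beta_r-\cos\lambda\beta_{r'}|\ge c\min(1,\lambda h)
\]
on a set of length at least $1/2$.
The density of $t$ and the amplitude $e^{n\beta_r/2}$ are at least $c_Q$ there, and the amplitude is $C_Q$-Lipschitz in $r$.
Frequencies $\lambda<1$ contribute at most $h$ to $\sigma(h)$.
This proves~\eqref{eq:increments}.

Let $X$ be the centered stationary Gaussian process with covariance $\E e^{-\lambda^2h^2}$ at lag $h$.
Its $L^2$ increments are comparable to $\sigma(h)$.
By Fernique's theorem for stationary processes~\cite[Ch.~13]{lt}, a finite expected supremum on $[1/2,1]$ requires $\int\sqrt{\log N(z)}\,dz<\infty$, where $N(z)$ is the covering number in the increment metric.
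Since $\sigma$ is nondecreasing, $N(z)\ge e^{s^2}/4$ whenever $z<c\,\sigma(e^{-s^2})$.
Moreover, $\int_0^\infty\sigma(e^{-s^2})\,ds\ge\sqrt\Lambda=\infty$.
The entropy integral therefore diverges, and $\E\sup X=\infty$.

Let $G$ be the centered Gaussian process with covariance $\operatorname{Cov}(f_r,f_{r'})$, indexed by rational $r$.
Let $Z,Z'$ be standard normal variables, independent of each other and of $G$.
The process $G_r+Z\,k(x_r,o)+Z'r$ has squared increments $\|f_r-f_{r'}\|_2^2+h^2$.
By~\eqref{eq:increments} and the Sudakov--Fernique comparison inequality, its expected supremum is infinite.
As $|k|\le1$, we get $\E\sup|G|=\infty$.

A Gaussian process that is bounded with positive probability has an integrable supremum~\cite[Ch.~3]{lt}, so $\sup|G|=\infty$ almost surely.
The central limit theorem, applied to increasing finite sets of values of $r$, now gives $\Pr(\sqrt M\,\Err\le z)\to0$ for every $z$. \qed

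\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}
The hypothesis reads $M/b=(\gamma+o(1))\log b$.

\subsection{Upper Bound}
Fix $\epsilon$ with $\gamma I_Q(\epsilon)>1$, and choose $\theta>0$ with $\gamma(\theta\epsilon-\Phi(\theta))>1$.
For fixed $\eta$, let $f$ range over the functions $g_{xy}\pm\tau_\eta A_{xy}$ with $x,y\in\Net_\eta$.
By Lemma~\ref{lem:net} and (F3),
\begin{equation}\label{eq:finite}
\Err\le\max_f|\Eh f-\E f|+2\,\E\tau_\eta.
\end{equation}
Chernoff's bound and the inequality $\log z\le z-1$ give, for any $s>0$,
\begin{equation}\label{eq:chernoff}
\Pr(|\Eh f-\E f|>\epsilon)\le2\exp\bigg(-\frac Mb\Big[s\epsilon-\sum_{j\ge2}\frac{s^j}{j!}\,\E(1+\tau_\eta)^j\,\frac{\E A_{xy}^j}{b^{j-1}}\Big]\bigg).
\end{equation}

For distant pairs, take $s=(1+3/\gamma)/\epsilon$.
Since $\E A_{xy}^j\le b^{j-1}\phi_0(d(x,y))$, the series is at most $e^{5s}\phi_0(d(x,y))$.
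By (F3), this is at most $1$ when $d(x,y)\ge D$, for some $D$ independent of $R$.
Each such pair fails with probability at most $b^{-3+o(1)}$, and there are $O(b^2)$ pairs.

For the remaining pairs, take $s=\theta$.
By~\eqref{eq:moment} and dominated convergence, the series has an upper bound, uniform in $x,y$, that tends to $\Phi(\theta)$ as $R\to\infty$ and $\eta\to0$.
For every sufficiently small fixed $\eta$, the bound~\eqref{eq:chernoff} is therefore $o(1/b)$.
By Lemma~\ref{lem:net}, only $O(b)$ pairs have $d(x,y)<D$.

A union bound in~\eqref{eq:finite} gives $\Pr(\Err>\epsilon+2\E\tau_\eta)\to0$.
For every spectrum, $\E\tau_\eta\to0$ as $\eta\to0$.

\subsection{Lower Bound}
Fix $\epsilon>0$ with $\gamma I_Q(\epsilon)<1$, and fix $\eta\in(0,1)$.
By~\eqref{eq:profile}, the caps $K_x=\{P_x\ge\eta b\}$ with $x\in\partial\X$ have angular radius $O(e^{-R})$.
By~\eqref{eq:cap}, a maximal disjoint family $K_{x_1},\dots,K_{x_N}$ has $N\ge c_{Q,\eta}\,b$.

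Extend the sample to an infinite sequence, and let $M'$ be an independent Poisson variable with mean $(1-\eta)M$.
The variables
\[
Y_i=\frac1M\sum_{j\le M'}P_{x_i}(\xi_j)\,\mathbf 1\{\xi_j\in K_{x_i}\}
\]
are i.i.d.
With probability tending to one, $M'\le M$, and then $\hat k(x_i,x_i)\ge Y_i$ for all $i$.

Under the measure $P_{x_i}\mu$, the variable $P_{x_i}/b$ has the law of $W_R$.
Indeed, both are bounded, and their moments agree by the equality case of~\eqref{eq:moment}.
Since $W$ has no atoms, for every real $\theta$,
\begin{align*}
\frac bM\log\E e^{\theta MY_1/b}
&=(1-\eta)\,\E\Big[\frac{e^{\theta W_R}-1}{W_R}\,\mathbf 1\{W_R\ge\eta\}\Big]\\
&\longrightarrow\Psi_\eta(\theta):=(1-\eta)\,\E\Big[\frac{e^{\theta W}-1}{W}\,\mathbf 1\{W\ge\eta\}\Big].
\end{align*}
The limit is finite and differentiable on $\mathbb R$.
The G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{dz} thus shows that, whenever $\Psi_\eta'(\theta)>1+\epsilon$,
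\[
\Pr(Y_1>1+\epsilon)\ge b^{-\gamma(\theta\Psi_\eta'(\theta)-\Psi_\eta(\theta))-o(1)}.
\]
Choose $\theta$ with $\Phi'(\theta)>\epsilon$ and $\gamma(\theta\Phi'(\theta)-\Phi(\theta))=\gamma I_Q(\Phi'(\theta))<1$.
As $\eta\to0$, we have $\Psi_\eta(\theta)\to\theta+\Phi(\theta)$ and $\Psi_\eta'(\theta)\to1+\Phi'(\theta)$.
For small fixed $\eta$, it follows that $N\Pr(Y_1>1+\epsilon)\to\infty$.
By independence, $\Pr(\Err>\epsilon)\to1$.

\subsection{The Number of Features}
The two bounds prove that $\Err\to I_Q^{-1}(1/\gamma)$ in probability.
For fixed $\epsilon,\delta\le1/10$, this gives $\limsup M^\star/(nRb)\le1/I_Q(\epsilon)$.
It also excludes limit points in $(0,1/I_Q(\epsilon))$, and Proposition~\ref{prop:lower} excludes zero. \qed

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}
We use the following consequence of Carath\'eodory's theorem.
For any finite positive measure on a compact box in $\mathbb R^j$, there is a rule with at most $m^j$ nodes in the box and nonnegative weights that integrates every polynomial of total degree less than $m$ exactly.

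\subsection{Choice of the Frequencies}
By (F3), replacing $\lambda$ by $\min(\lambda,L)$ changes $k$ by at most $\epsilon/4$.
Choose $D=C_Q\ell$ so that $\phi_0(r)\le\epsilon/8$ for $r\ge D$.
Replace the truncated spectrum by a probability law on at most
\[
m=\lceil2eLD+\log_2(8/\epsilon)\rceil\le C_QL\ell
\]
points of $[0,L]$ with the same moments of order less than $m$.

For $|s|\le D$, Taylor's theorem shows that this changes $\E\cos(\lambda s)$ by at most $2(LD)^m/m!\le2^{1-m}\le\epsilon/4$.
By (F1) and (F3), the kernel therefore changes by at most $\epsilon/4$ when $d(x,y)\le D$.
When $d(x,y)>D$, both kernels have modulus at most $\epsilon/8$.
The total error so far is at most $\epsilon/2$.

\subsection{Choice of the Directions}
Let $\xi(\vartheta)$, for $\vartheta\in[0,\pi]^{n-1}\times[0,2\pi]$, be spherical coordinates, and regard $\mu$ as a measure on this box.
The map $\xi(\cdot)$ is entire, satisfies $\xi\cdot\xi=1$ for the bilinear product, and is $C_Q$-Lipschitz near $\mathbb R^n$.
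We can therefore cut the box into at most $C_Qe^{nR}$ rectangular cells with the following property.
If a cell has center $\vartheta_0$ and $\xi_0=\xi(\vartheta_0)$, then for all $\vartheta$ in the cell and all complex $z$ with $|z|\le2$,
\[
\xi\big(\vartheta_0+z(\vartheta-\vartheta_0)\big)=\xi_0+\zeta,\qquad|\zeta|\le e^{-R}/2.
\]

For $x\in\X$, let $r=d(o,x)$ and $s=\frac12\sinh r$, and write
\[
q(\xi):=e^{-B_x(\xi)}=e^{-r}+s\,(\xi-\omega_x)\cdot(\xi-\omega_x).
\]
We have $q(\xi_0)\ge e^{-r}$, $q(\xi_0)\ge2\sqrt{se^{-r}}\,|\xi_0-\omega_x|$ and $se^r\le e^{2R}/4$. Hence
\[
\Big|\frac{q(\xi_0+\zeta)}{q(\xi_0)}-1\Big|\le\sqrt{se^r}\,|\zeta|+se^r|\zeta|^2\le\frac5{16}.
\]
Thus $B_x$ extends holomorphically to $|z|\le2$ and stays within $1$ of $B_x(\xi_0)$.
For $x,y\in\X$ and $\lambda\le L$, the extension of $g_{xy}$ is bounded by $e^{n+2L}A_{xy}(\xi_0)$.
On the real cell, $A_{xy}(\xi_0)\le e^nA_{xy}$.

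By Cauchy's estimates in $z$, the Taylor polynomial of $g_{xy}$ in $\vartheta$ of total degree less than $m'$ has error at most $2^{1-m'}e^{n+2L}A_{xy}(\xi_0)$ on the cell.
Take a nonnegative rule with at most $(m')^n$ nodes that is exact for such polynomials on the cell.
Its error for $g_{xy}$ is at most
\[
2^{2-m'}e^{2n+2L}\int_{\text{cell}}A_{xy}\,d\mu.
\]
By (F3), the errors of all cells sum to at most $2^{2-m'}e^{2n+2L}$.
This is at most $\epsilon/2$ for some $m'\le C_Q(L+\ell)$.
The product of the frequency rule and the direction rule proves (a).

\subsection{Lower Bound for Arbitrary Rules}
For $x$ at distance $r$ from $o$, the function $P_x(\xi)$ depends only on $\omega_x\cdot\xi$.
By the Funk--Hecke formula, it defines a self-adjoint operator $\mathcal P_r$ on $L^2(\mu)$ that multiplies spherical harmonics of degree $j$ by a scalar $\chi_j(r)$.
We have $\chi_0=1$.
For $j\ge1$, we have $\chi_j(0)=0$, and (F4) gives $\chi_j(\infty)=1$ and
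\[
\mathcal D\chi_j=0,\qquad\mathcal D=\partial_r^2+n\coth r\,\partial_r-\frac{j(j+n-1)}{\sinh^2r}.
\]
The function $h(r)=\tanh^j(r/2)$ has the same boundary values and satisfies
\[
\mathcal Dh=\frac{(n-1)j(\cosh r-1)}{\sinh^2r}\,h\ge0.
\]
At a positive maximum of $h-\chi_j$, we would have $\mathcal D(h-\chi_j)<0$, which is impossible.
Hence, for $R\ge1$,
\[
\chi_j(R)\ge\tanh^j(R/2)\ge\exp(-3je^{-R}).
\]

Let $D=\lfloor e^R\ell/12\rfloor$.
Every polynomial $f$ of degree at most $2D$ on $\mathbb S^n$ can then be written as $\mathcal P_R\tilde f$ with $\|\tilde f\|_2\le\epsilon^{-1/2}\|f\|_2$.
An $\epsilon$-rule satisfies $|\sum_jw_jP_x(\xi_j)-1|\le\epsilon$ on $\partial\X$.
Integrating against $\tilde f(\omega_x)$ gives
\begin{equation}\label{eq:cubature}
\Big|\sum_jw_jf(\xi_j)-\int f\,d\mu\Big|\le\sqrt\epsilon\,\|f\|_2.
\end{equation}

The polynomials of degree at most $D$ on $\mathbb S^n$ form a space of dimension $N\ge\binom{D+n}{n}\ge(D+1)^n/n!$.
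Suppose that $M\le N/2$.
Then this space contains orthonormal functions $f_1,\dots,f_m$, with $m\ge N/2$, that vanish at every $\xi_j$.
Let $f=\sum_if_i^2$.
The addition theorem gives $0\le f\le N$, and $\int f\,d\mu=m$, so $\|f\|_2\le\sqrt{Nm}\le\sqrt2\,m$.
Inequality~\eqref{eq:cubature} now gives $m\le\sqrt{2\epsilon}\,m$, which is false.
Therefore
\[
M>\frac N2\ge\frac{e^{nR}\ell^{\,n}}{2\cdot12^n\,n!},
\]
which proves (b). \qed

\end{document}
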